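# How Much Overlap Does Counterfactual Covering Need? A Random-Assignment Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2025) choose which outcomes to label for treatment effect estimation by shrinking factual and counterfactual covering radii. They obtain a factor 2 from strong ignorability, which their proof reads as providing exact twins across the treatment groups. We study what is possible when treatments are only assigned independently at random.

Suppose that every unit of a general metric space is treated with probability at least a constant $\eta$. The task is to label $k$ treated units so as to minimize the larger of this arm's two radii. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for small $\eta$ no polynomial-time algorithm beats factor 3, even with $(1-o(1))k\ln\ln(1/\eta)$ labels, where $o(1)$ refers to $\eta\to0$. This holds already in a randomized trial with i.i.d. covariates and constant propensity. The leading term is optimal, since $(2+\ln\ln(e/\eta))k$ labels give factor 2 with high probability. Good overlap removes the obstacle: factor 2 takes only $(1+\varepsilon)k$ labels when $\eta=1/2$, and $k$ labels when $\eta>1/2$. For the sum of all four radii, the same construction rules out every factor below $9/4$ for small $\eta$.

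## 1. Introduction

Covariates and treatment records are often cheap, while an outcome may require a biopsy or a long follow-up. An analyst with a pool $\mathcal D=\mathcal D_0\cup\mathcal D_1$ of control and treated units must then decide whose outcomes to collect. Wen et al. (2025) bound the resulting risk in terms of four covering radii and arrive at the problem

$$\min_{\mathcal S_t\subseteq \mathcal D_t}\ \delta_{\rm sum}:=\delta_{(1,1)}+\delta_{(1,0)}+\delta_{(0,0)}+\delta_{(0,1)}\qquad\text{s.t. } |\mathcal S_0|+|\mathcal S_1|\le B. \tag{1}$$

Here $\delta_{(t,t')}$ is the radius at which the labeled units of group $t$ cover group $t'$.

Two extreme cases are understood for a single arm that must cover the whole pool. If every unit has a twin in the other group, this is the $k$-center problem, whose best polynomial-time factor is 2 (Hsu & Nemhauser, 1979; Gonzalez, 1985). If an adversary chooses the groups, it is $k$-center with forbidden centers, whose best factor is 3 (Hochbaum & Shmoys, 1986; Chuzhoy et al., 2005). Both statements assume $\mathrm P\ne\mathrm{NP}$.

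Theorem 4.1 of Wen et al. belongs to the first case. Its proof invokes strong ignorability to find twins, and the authors call the setting idealized. However, positivity constrains assignment *probabilities*, and it puts no twins into a finite pool. The hardness results do not settle the matter either, because they choose which units may be centers. Under ignorability that choice is made by coins. We ask how much the coins help.

**Contribution.** Our results concern general metrics and independent assignments, and the lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. In a randomized trial with small constant treatment probability $\eta$, factor 3 is unavoidable for the larger radius of the treated arm, even with $(1-o(1))\ln\ln(1/\eta)$ times the budget. For (1), factor $9/4$ is unavoidable.
2. For the larger radius of an arm, $2+\ln\ln(e/\eta)$ times the budget gives factor 2. The first lower bound therefore has the right leading constant.
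3. For the same objective, an arbitrarily small relative increase of the budget suffices in a fair trial. No increase is needed for an arm whose propensity is bounded below by a constant above $1/2$.

## 2. Preliminaries

**Covering radii.** The pool has $n$ units with covariates in a metric space with distance $d$. Different units may have equal covariates. For $\mathcal S_t\subseteq\mathcal D_t$, put

$$\delta_{(t,t')}(\mathcal S_t)=\max_{v\in\mathcal D_{t'}}\min_{u\in\mathcal S_t}d(u,v),\qquad \bar\delta_t=\max\{\delta_{(t,t)},\delta_{(t,1-t)}\}.$$

An empty maximum is 0 and an empty minimum is $\infty$. Let $\mathrm{OPT}_t(k)$ be the least $\bar\delta_t(\mathcal S_t)$ over $|\mathcal S_t|\le k$. The larger radius matters to both algorithms of Wen et al.: the first always attacks the largest radius, and the second by default uses one common radius.

**Random assignment.** We use the usual quantitative form of positivity.

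**Assumption 2.1** (Overlap $\eta$ for arm $t$). Given the covariates, the treatments are independent, and each unit lies in group $t$ with probability at least $\eta\in(0,1)$.

The covariates are arbitrary, so our upper bounds also hold when they are random. Our algorithms use $\eta$ but not the individual propensities. Throughout, $\eta$ is a fixed rational number, and running times may depend on it.

**Definition 2.2.** A *$(\lambda,\rho)$-rule for overlap $\eta$* is a polynomial-time, possibly randomized, algorithm with the following property. For every list of covariates, every $k$, and all propensities satisfying Assumption 2.1 for $t=1$, it returns with probability at least $2/3$ a set $\mathcal S_1\subseteq\mathcal D_1$ such that
$$|\mathcal S_1|\le\lambda k\quad\text{and}\quad\bar\delta_1(\mathcal S_1)\le\rho\,\mathrm{OPT}_1(k).$$
The probability is over the treatments and the algorithm's coins. The *label multiplier* $\Lambda(\eta)$ is the infimum of the $\lambda\ge1$ that admit a $(\lambda,2)$-rule.

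**Related work.** Appendix B discusses earlier results and the origins of the techniques.

## 3. Bounds: A Random-Assignment Perspective

The hard instances are ordinary randomized trials, so they satisfy strong ignorability for any outcome model.

**Theorem 3.1.** *There is $\eta_0>0$ such that the following holds for every fixed $\eta\le\eta_0$. Put $\ell=\ln\ln(1/\eta)$ and $L=\ell-9\ln\ell$; then $L\ge2$. A randomized polynomial-time reduction maps a 3-CNF formula to an integer $k$ and a distribution on a finite metric space. It then draws a pool with i.i.d. covariates from this distribution and independent Bernoulli$(\eta)$ treatments. With probability at least $0.99$:*

* *If the formula is satisfiable, there are $\mathcal S_0,\mathcal S_1$ of size at most $k$ each for which all four radii are at most 1.*
* *If it is unsatisfiable, all $\mathcal S_0,\mathcal S_1$ of size at most $Lk$ each satisfy*
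$$\delta_{(1,0)}\ge3,\qquad\delta_{(1,1)},\ \delta_{(0,0)},\ \delta_{(0,1)}\ge2 .$$

The proof is in Appendix A.1. It uses the two-layer architecture of Chuzhoy et al. (2005), where it is hard both to cover certain target points and to cover enough of their neighbors.

Random assignment adds a constraint. An $\eta$ fraction of the targets is treated, and a treated target covers within radius 2 every target with which it shares a neighbor. We can therefore afford only about $1/\eta$ targets per label. The work is to withstand an $L$-fold budget with only $\exp(e^{L}\,\mathrm{poly}(L))$ targets per label.

**Corollary 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\eta\le\eta_0$. There is no $(L,\rho)$-rule with $\rho<3$. Moreover, on Bernoulli$(\eta)$ trials, no polynomial-time algorithm using at most $LB/2$ labels achieves, with probability $2/3$, a factor below $9/4$ relative to the optimum of (1).*

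*Proof.* Run the rule on the pool of Theorem 3.1, and accept if it returns at most $Lk$ treated units with $\bar\delta_1<3$. Satisfiable formulas are accepted with probability at least $0.65$ and unsatisfiable ones with probability at most $0.01$. For (1), take $B=2k$ and accept if the output has at most $Lk$ units and $\delta_{\rm sum}<9$. In the satisfiable case the optimum is at most 4. ∎

The benchmark in Theorem 4.1 of Wen et al. optimizes each radius separately, with the share of the budget that their algorithm spent on it. Corollary 3.2 concerns the optimum of (1) itself. It shows that ignorability alone cannot give an efficient 2-approximation of that optimum, whatever the algorithm.

## 4. Methodologies

Fix an arm $t$ and radii $a\le b$. Let $N_t(a,b)$ be the least size of a set $\mathcal S_t$ with $\delta_{(t,t)}\le a$ and $\delta_{(t,1-t)}\le b$, and assume it is finite. We aim for radii $(2a,2b)$. Call two distinct units *neighbors* if their distance is at most $2b$. This graph does not depend on the treatments.

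### 4.1. Depth-First Acquisition

Pairwise non-neighboring units of group $t$ can be labeled at no loss, because an optimal solution spends a separate label on each of them. The difficulty lies in the counterfactual units that they leave uncovered. We choose the order of acquisition so that this remainder can be covered *optimally* by dynamic programming.

Although all treatments are known, the algorithm inspects them one at a time. A parameter $\sigma\ge1$ allows it to set some units aside.

> **Algorithm 1** (Exploration). Initially all units are *fresh*, the stack is empty, and $P=Q=U=\varnothing$. While some unit is fresh or the stack is nonempty, do the following.
>
> 1. If the stack is nonempty and its top has no fresh neighbor, pop the top into $U$ and start the next iteration.
> 2. Let $v$ be the fresh neighbor of the top with least index. If the stack is empty, let $v$ be the fresh unit with least index. Inspect the treatment of $v$, which ceases to be fresh.
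> 3. If $v\notin\mathcal D_t$, push $v$.
> 4. If $v\in\mathcal D_t$, add $v$ to $P$ and *discard* all its neighbors that are fresh or on the stack. Then, while the stack is nonempty and $|Q|+1\le(\sigma-1)|P|$, pop the top into $Q$.

Step 3 raises the stack by one, and Step 4 lowers it by about $\sigma$ or more. The height thus has negative drift when $\sigma\eta>1-\eta$, and it stays logarithmic. The height in turn bounds the memory that the dynamic program needs for $U$.

### 4.2. Completing the Cover

> **Algorithm 2** (Completion). All centers are taken from $\mathcal D_t$.
>
> 1. Extend $P$ to a maximal set $P^+\subseteq\mathcal D_t$ with pairwise distances above $2a$.
> 2. Let $U'$ be the units of $U$ at distance above $2b$ from $P^+$. Compute a smallest set $C$ that covers $U'$ within radius $b$.
> 3. Cover $Q$ by a set $T$ in one of two ways.
>    * *Direct:* take a nearest center for each unit of $Q$.
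>    * *Two-round:* use greedy set cover to find $T'$ covering $Q$ within radius $b$, and again to find $T$ covering $T'$ within radius $a$.
> 4. Output $\mathcal S_t=P^+\cup C\cup T$.

**Theorem 4.1.** *Let Assumption 2.1 hold for arm $t$, and fix $\lambda$ such that*

*(i) $\lambda\ge1$ and $\lambda>(1-\eta)/\eta$, or*

*(ii) $\lambda=2+\ln\ln(e/\eta)$.*

*With probability at least $1-1/n$ over the treatments, the following holds simultaneously for all $a\le b$ with $N_t(a,b)<\infty$. Algorithms 1 and 2, with suitable settings, run in polynomial time and return $\mathcal S_t$ with*
$$|\mathcal S_t|\le\lambda N_t(a,b),\qquad\delta_{(t,t)}\le2a,\qquad\delta_{(t,1-t)}\le2b .$$
*For $\eta=1/2$, the same holds with $\lambda=1$ and running time $2^{O(\sqrt{N_t(a,b)\ln n})}\,n^{O(1)}$.*

The proof is in Appendix A.5. Together with Theorem 3.1, it determines the label multiplier to leading order.

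**Corollary 4.2.** *For $\eta\ge1/2$ we have $\Lambda(\eta)=1$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\eta\le\eta_0$, then*
$$\ln\ln\tfrac1\eta-9\ln\ln\ln\tfrac1\eta\ \le\ \Lambda(\eta)\ \le\ \ln\ln\tfrac e\eta+2 .$$
*Under the same complexity assumption, the least $\rho$ that admits a $(1,\rho)$-rule is 3 for $\eta\le\eta_0$ and 2 for $\eta>1/2$.*

### 4.3. Sharing the Budget

**Corollary 4.3.** *Let Assumption 2.1 hold for both arms, and let $\lambda$ satisfy (i) or (ii). With probability at least $1-2/n$, one can find in polynomial time at most $\lambda B$ units whose largest radius is at most twice the best possible with $B$ units. One can also find at most $\lambda B$ units with*
$$\delta_{\rm sum}\le2\sum_{t\in\{0,1\}}\big(\delta_{(t,t)}(\mathcal S_t^*)+\bar\delta_t(\mathcal S_t^*)\big)$$
*for every feasible solution $\mathcal S^*$ of (1).*

Both corollaries are proved in Appendix A.7.

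**Discussions.** In a fair trial, Corollary 4.3 applies with $\lambda=1+\varepsilon$ for any fixed $\varepsilon>0$. Its second bound is a factor 2 for (1) whenever some optimal solution has $\delta_{(t,t)}\le\delta_{(t,1-t)}$ in both arms. This is the situation that Wen et al. emphasize, where the counterfactual radii are the harder ones to reduce. In that situation, fair coins and a few extra labels replace exact twins.

## 5. Conclusion

In general metrics, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximability of an arm's larger radius depends on the amount of overlap. At the exact budget, the best factor is 3 for a sufficiently rare treatment and 2 when the overlap exceeds $1/2$. For rare treatments, recovering factor 2 multiplies the number of labels by $(1+o(1))\ln\ln(1/\eta)$, whatever the size of the pool.

## Limitation

The constant $\eta_0$ is very small and we do not compute it. The best polynomial-time factor at the exact budget remains open for $\eta_0<\eta\le1/2$. Our bounds match for the larger radius of an arm, but not for the sum (1). The hard metrics embed in $\ell_\infty$, as all finite metrics do, but we claim no Euclidean lower bound. The results concern covering objectives rather than statistical risk, and we report no experiments.

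## A. Theory

### A.1. Proof of Theorem 3.1

We build two set systems from Label Cover, join them into a metric space, sample the trial, and bound its radii. The three lemmas stated along the way are proved in Appendices A.2–A.4.

**Label Cover.** An instance is a bipartite graph $G=(V,Z,E)$ in which all vertices of $V$ have the same positive degree, together with maps $\pi_e:[R]\to[R]$ for $e\in E$. A labeling $\phi:V\cup Z\to[R]$ satisfies $e=(u,z)$ if $\pi_e(\phi(u))=\phi(z)$. We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

> There is a positive integer $c$ such that, for every fixed $\gamma\in\{1/2,1/3,\dots\}$, a polynomial-time reduction maps 3-CNF formulas to instances with $R=\gamma^{-c}$. For a satisfiable formula, some labeling satisfies all edges (YES case). For an unsatisfiable formula, every labeling satisfies at most a $\gamma$ fraction of the edges (NO case).

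Taking disjoint copies preserves both cases. We may therefore assume that $|V|$ exceeds any given constant depending on $\eta$.

A *random $j$-star* is drawn by choosing $z\in Z$ with probability proportional to its degree, and then $j$ independent uniform edges $e_i=(u_i,z)$ at $z$. Each $e_i$ is uniform on $E$ and each $u_i$ is uniform on $V$.

**Lemma A.1.** *In the NO case, let $J_u\subseteq[R]$, $u\in V$, be lists of size at most $m$. A random 2-star satisfies $\pi_{e_1}(J_{u_1})\cap\pi_{e_2}(J_{u_2})\ne\varnothing$ with probability at most $m^2\gamma$.*

**Parameters.** The following constants depend only on $\eta$:

$$r=\lfloor\ell-8\ln\ell\rfloor,\qquad\beta=\frac{e^{-r}}{16r},\qquad q=\Big\lceil\frac{r^4}{\beta}\Big\rceil,\qquad\gamma=q^{-7},$$
$$R=\gamma^{-c},\qquad s=\lceil2q\ln(2R)\rceil,\qquad\zeta=\frac{\beta^{2s+2}}8 .$$

As $r\to\infty$, we have $q=O(r^5e^r)$, $\ln R=O(r)$ and $s=O(r^6e^r)$. Hence $\ln\frac{20s}{\beta\zeta}=O(r^7e^r)$. On the other hand, $r^8e^r\le e^\ell=\ln(1/\eta)$. For small enough $\eta_0$ it follows that

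$$\eta\le\frac{\beta\zeta}{20s},\qquad r\ln R\le r^3-1,\qquad2\le L\le r-4. \tag{2}$$

**Step 1: the upper layer.** Let $G'$ consist of $rq^{R-1}$ disjoint copies of $G$. Its left side $V'$ has size $K=rq^{R-1}|V|$.

A *label site* is a pair $(u,\alpha)\in V'\times[R]$. A *probe* is an $r$-star $(e_1,\dots,e_r)$ of $G'$ together with a map $\chi:[R]\to[r]$. Let $\mu$ be the law of a random star with an independent uniform $\chi$. The label site $(u,\alpha)$ *covers* the probe if, for some $i$,
$$u=u_i\quad\text{and}\quad\chi(\pi_{e_i}(\alpha))=i.$$

**Lemma A.2.** *In the YES case, some $K$ label sites cover all probes. In the NO case, any set of at most $(r-2)K$ label sites leaves probes of $\mu$-mass at least $8\beta$ uncovered.*

**Step 2: the lower layer.** The *cube sites* are the elements of $W=V\times[q]^R$. Note that $|W|=qK/r$.

A *tuple* is a 2-star $(e_1,e_2)$ of $G$ together with words $w^{i,j}\in[q]^R$ for $i\in\{1,2\}$ and $j\in[s]$. Its *members* are the at most $2s$ cube sites $(u_i,w^{i,j})$. Let $\nu$ be the law of a random star with independent uniform words. Put
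$$A_i=\{\alpha\in[R]:w^{i,j}_\alpha\ne1\text{ for all }j\in[s]\}.$$
The tuple is *valid* if $\pi_{e_1}(A_1)\cap\pi_{e_2}(A_2)=\varnothing$.

**Lemma A.3.** *In the YES case, some set of $K/r$ cube sites contains a member of every valid tuple. In the NO case, let $I\subseteq W$ have size at least $2\beta|W|$. Then the valid tuples with all members in $I$ have $\nu$-mass at least $\zeta$.*

**Step 3: the metric and the trial.** For each cube site $v$, draw an independent probe $\omega(v)\sim\mu$. The *sites* are a hub, the label sites, the probes, the cube sites and the valid tuples. Join

* the hub to every label site;
* each label site to the probes that it covers;
* each label site to the cube sites $v$ for which it covers $\omega(v)$;
* each valid tuple to its members.

Let $d$ be the graph distance truncated at 3, and put $k=K+K/r+1$.

Let $M$ be the number of non-tuple sites, $N=\lceil4/\zeta\rceil\,|W|$ and $n=2N+M^2$. Draw $n$ covariates independently as follows. With probability $N/n$, draw a tuple from $\nu$, and replace it by the hub if it is invalid. Otherwise draw a uniform non-tuple site. Treat each unit independently with probability $\eta$. All sizes are polynomial in the size of $G$.

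We use four events.

**(E1)** *Every non-tuple site holds both a treated and a control unit.* Since $N/n\le1/2$ and $\eta\le1/2$, this fails with probability at most $2Me^{-\eta n/(2M)}\le2Me^{-\eta M/2}$.

**(E2)** *At most $\beta|W|/(2s)$ treated units lie on tuples.* Their number is binomial. By (2) and $N\le5|W|/\zeta$, its mean is at most $\eta N\le\beta|W|/(4s)$. Chebyshev's inequality bounds the failure probability by $4s/(\beta|W|)$.

**(E3, NO case)** *For every set $F$ of at most $(r-2)K$ label sites, at least $4\beta|W|$ cube sites are joined to no site of $F$.* For fixed $F$, their number is binomial with mean at least $8\beta|W|$, by Lemma A.2. Chernoff's bound gives failure probability at most $e^{-\beta|W|}\le e^{-r^3K}$. There are at most $(eR/r)^{rK}\le R^{rK}$ sets $F$. By (2), the event fails with probability at most $e^{-K}$.

**(E4, NO case)** *For every $I\subseteq W$ with $|I|\ge2\beta|W|$, some control unit lies on a tuple with all members in $I$.* By Lemma A.3, each unit has this property with probability at least $N\zeta/(2n)$. The event therefore fails with probability at most $2^{|W|}e^{-N\zeta/2}\le(2/e^2)^{|W|}$.

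All four failure probabilities tend to zero as $|V|\to\infty$. We take $|V|$ large enough that their sum is at most $0.01$, and assume that the events hold.

**Step 4: the radii.** In the YES case, take the hub, the $K$ label sites of Lemma A.2 and the $K/r$ cube sites of Lemma A.3. The hub is joined to all label sites. The chosen label sites reach all probes and cube sites, and the chosen cube sites reach all valid tuples. By (E1), each arm can label one unit at each of these $k$ sites. All four radii are then at most 1.

In the NO case, let $|\mathcal S_t|\le Lk$, and call a site *occupied* if it holds a unit of $\mathcal S_t$. Since $K\ge r$, (2) gives
$$Lk\le(r-4)(1+2/r)K\le(r-2)K .$$

A single probe has mass at most $r^{-R}/K$, because $u_1$ and $\chi$ are independent and uniform. The occupied probes thus have total mass at most $r^{1-R}\le1/R\le\beta$. By Lemma A.2, some probe is neither occupied nor covered by an occupied label site. It is at distance at least 2 from $\mathcal S_t$, and by (E1) it holds units of both groups. Hence $\delta_{(t,t)}\ge2$ and $\delta_{(t,1-t)}\ge2$.

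Now let $t=1$. By (E3), at least $4\beta|W|$ cube sites are joined to no occupied label site. Remove from them

* the occupied cube sites, of which there are at most $rK=r^2|W|/q\le\beta|W|$;
* the members of occupied tuples, of which there are at most $\beta|W|$ by (E2).

The remaining set $I$ has size at least $2\beta|W|$, and no site of $I$ is occupied or joined to an occupied site. By (E4), some control unit lies on a tuple with all members in $I$. Every site within distance 2 of this tuple, including the tuple itself, is a member or is joined to a member. None of these sites is occupied, so $\delta_{(1,0)}\ge3$. ∎

### A.2. Proof of Lemma A.1

Label each $u\in V$ with a uniform element of $J_u$. For each $z\in Z$, independently choose a uniform edge $e_2=(u_2,z)$ and a uniform $\alpha\in J_{u_2}$, and label $z$ with $\pi_{e_2}(\alpha)$. Use arbitrary labels when a list is empty.

A uniform edge $e_1=(u_1,z)$ and the edge $e_2$ chosen at $z$ form a random 2-star. If their projected lists meet, then $e_1$ is satisfied with conditional probability at least $1/m^2$. The expected fraction of satisfied edges is at most $\gamma$, which gives the claim. ∎

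### A.3. Proof of Lemma A.2

In the YES case, let $\phi$ satisfy all edges of $G'$, and take the sites $(u,\phi(u))$. A probe with center $z$ is covered by $(u_i,\phi(u_i))$ for $i=\chi(\phi(z))$.

In the NO case, let $J_u$ be the set of labels chosen at $u$. For a random $r$-star, $\mathbb E\sum_i|J_{u_i}|\le r(r-2)$. By Markov's inequality,
$$\sum_i|J_{u_i}|\le r(r-1) \tag{3}$$
holds with probability at least $1/(r-1)\ge1/r$.

Apply Lemma A.1 to $G'$, after replacing every list longer than $r^2$ by the empty list. The replacement does not affect stars that satisfy (3). So the probability that (3) holds and two of the sets $\pi_{e_i}(J_{u_i})$ meet is at most $\binom r2r^4\gamma\le1/(2r)$.

Thus, with probability at least $1/(2r)$, these sets are pairwise disjoint and have total size at most $r(r-1)$. The probe is uncovered if, for each $i$, the map $\chi$ avoids the value $i$ on the $i$-th set. This has conditional probability at least $(1-1/r)^{r(r-1)}\ge e^{-r}$. The uncovered mass is therefore at least $e^{-r}/(2r)=8\beta$. ∎

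### A.4. Proof of Lemma A.3

In the YES case, take $\{(u,w):w_{\phi(u)}=1\}$, which has size $|W|/q=K/r$. If a tuple has no member in this set, then $\phi(u_i)\in A_i$ for $i=1,2$. Both labels project to $\phi(z)$, so the tuple is invalid.

In the NO case, put $I_u=\{w:(u,w)\in I\}$, and call $u$ *heavy* if $|I_u|\ge\beta q^R$. At least a $\beta$ fraction of $V$ is heavy. The two ends of a random 2-star are i.i.d. given its center. By Jensen's inequality, both are heavy with probability at least $\beta^2$.

For heavy $u$, define
$$J_u=\Big\{\alpha\in[R]:\Pr_{w\in I_u}[w_\alpha=1]\le\frac1{2q}\Big\},$$
and put $J_u=\varnothing$ otherwise.

We first bound the size of these lists. For heavy $u$, let $m=|J_u|/q$, and let $X(w)$ count the $\alpha\in J_u$ with $w_\alpha=1$. The mean of $X$ on $I_u$ is at most $m/2$. Jensen's inequality gives
$$\beta\,2^{-m/2}\le\beta\,\mathbb E_{w\in I_u}2^{-X}\le\mathbb E_{w\in[q]^R}2^{-X}=\Big(1-\frac1{2q}\Big)^{|J_u|}\le e^{-m/2}.$$
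Hence $m\le7\ln(1/\beta)\le q$, that is, $|J_u|\le q^2$.

By Lemma A.1, the projected lists meet with probability at most $q^4\gamma\le\beta^2/2$. So with probability at least $\beta^2/2$, both ends are heavy and their projected lists are disjoint. Fix such a star.

All $2s$ members lie in $I$ with probability at least $\beta^{2s}$. Conditional on this, the words are independent and $w^{i,j}$ is uniform on $I_{u_i}$. A label outside $J_{u_i}$ then lies in $A_i$ with probability at most
$$\Big(1-\frac1{2q}\Big)^s\le\frac1{2R}.$$
Thus $A_i\subseteq J_{u_i}$ with probability at least $1/2$, independently for $i=1,2$. When both inclusions hold, the tuple is valid. The total mass is at least $\frac{\beta^2}2\cdot\beta^{2s}\cdot\frac14=\zeta$. ∎

**Discussion.** The hitting set has density $1/q$, while a tuple has only $O(q\ln q)$ members. This nearly linear relation produces the leading constant 1 in Theorem 3.1.

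### A.5. Proof of Theorem 4.1

In case (i), use the direct cover and a rational $\sigma\in[1,\lambda]$ with $\sigma>(1-\eta)/\eta$. In case (ii), use the two-round cover and $\sigma=1/\eta$. For the final assertion, use the direct cover and $\sigma=1$. Let $\mathcal S^*$ attain $k=N_t(a,b)$.

**Radii.** Step 4 of Algorithm 1 discards all fresh neighbors of each new unit of $P$. Distances within $P$ therefore exceed $2b\ge2a$, and $P^+$ is well defined. By maximality, $P^+$ covers $\mathcal D_t$ within radius $2a$.

Each unit of $\mathcal D_{1-t}$ ends up discarded, in $U$, or in $Q$. Discarded units and units of $U\setminus U'$ are within $2b$ of $P^+$. Units of $U'$ are within $b$ of $C$. Units of $Q$ are within $a+b\le2b$ of $T$.

**Number of labels.** For each $p\in P^+$, choose a center of $\mathcal S^*$ within distance $a$ of $p$. These centers are distinct, since distances in $P^+$ exceed $2a$. None of them is within $b$ of a unit of $U'$, since such a unit is at distance above $2b\ge a+b$ from $P^+$. The other $k-|P^+|$ centers of $\mathcal S^*$ therefore cover $U'$. Consequently
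$$|P^+|+|C|\le k,\qquad|Q|\le(\sigma-1)|P|\le(\sigma-1)k. \tag{4}$$
With the direct cover, $|T|\le|Q|$, so $|\mathcal S_t|\le\sigma k\le\lambda k$.

For the two-round cover, suppose that at most $yk$ elements, where $y\ge1$, can be covered by $k$ sets. When $j$ elements remain, a greedy step covers at least $\max\{1,j/k\}$ of them. Sharing the cost of each step among the elements that it covers bounds the number of steps by
$$\sum_{1\le j\le yk}\min\{1,k/j\}\le k(1+\ln y).$$
The set $\mathcal S^*$ covers $Q$ within radius $b$, so $|T'|\le k\ln(e/\eta)$. It also covers $T'\subseteq\mathcal D_t$ within radius $a$, so $|T|\le k(1+\ln\ln(e/\eta))$. Adding (4) gives the bound in case (ii).

**Running time.** Only the computation of $C$ needs attention. Let $h$ be the largest height of the stack, and list $U'$ as $v_1,v_2,\dots$ in the order of pushing.

If $j<l$ and $v_j,v_l$ are neighbors, then $v_j$ is still on the stack when $v_l$ is pushed. Indeed, $v_j$ leaves the stack by being popped into $U$, which cannot happen while $v_l$ is fresh.

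For $Y\subseteq U'$, let $f(Y)$ be the least number of centers that cover $Y$ within radius $b$. Then $f(\varnothing)=0$. If $v_i$ is the last element of $Y$, then
$$f(Y)=1+\min_{p\in\mathcal D_t:\ d(p,v_i)\le b}f\big(\{v\in Y:d(p,v)>b\}\big).$$

Evaluate $f(U')$ with memoization, and consider a set $Y$ that is reached, with last element $v_i$. Suppose that $j<i$ and $v_j\notin Y$. Then $v_j$ was removed by a center chosen for some $v_l$ with $l>i$, so $v_j$ and $v_l$ are neighbors. Hence $v_j$ was on the stack when $v_l$ was pushed, and therefore also when $v_i$ was pushed.

So $Y$ is determined by $i$ and a subset of the stack at that moment. At most $n2^h$ nonempty sets are reached, and $C$ is found in time $2^hn^{O(1)}$. The next lemma, together with $|P|\le k$, gives the stated running times. ∎

**Lemma A.4.** *Put $g=\sigma\eta-(1-\eta)$. Each of the following holds with probability at least $1-1/n$, simultaneously for all $b$.*

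1. *If $g>0$, then $h\le1+(1+\sigma)^2g^{-1}\ln n$.*
2. *If $\eta=1/2$ and $\sigma=1$, then $h\le1+10\ln n+\sqrt{20|P|\ln n}$.*

### A.6. Proof of Lemma A.4

Fix $b$. Let $X_j=1$ if the $j$-th inspection leads to a push, and $X_j=-\sigma$ otherwise. After the last inspection, put $X_j=-\sigma$ up to $j=n$.

The largest height is reached just after a push, say at inspection $j$. Let $i\le j$ be the last inspection that began with an empty stack. Then inspection $i$ is a push, and the stack stays nonempty through inspection $j$. Suppose that inspections $i,\dots,j$ comprise $m_0$ pushes and $m_1$ additions to $P$.

Each of these additions discards the top of the stack. Before inspection $i$ we have $|Q|\le(\sigma-1)|P|$. If $m_1\ge1$, then after the last addition and its pops we have $|Q|>(\sigma-1)|P|-1$, because the stack is still nonempty. In all cases, at least $(\sigma-1)m_1-1$ further units were popped into $Q$. Therefore
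$$h\le1+m_0-\sigma m_1=1+X_i+\dots+X_j. \tag{5}$$

The next unit to be inspected is determined by the covariates and the earlier inspections, and it has not been inspected before. By Assumption 2.1, each $X_l$ thus has conditional mean at most $-g$. Hoeffding's lemma gives, for $\theta\ge0$,
$$\mathbb E\big[e^{\theta X_l}\mid X_1,\dots,X_{l-1}\big]\le\exp\big(-\theta g+\theta^2(1+\sigma)^2/8\big).$$

There are at most $n^2$ intervals of indices. As $b$ varies there are at most $n^2$ neighbor graphs, and Algorithm 1 depends on $b$ only through this graph. So it suffices to bound the sum over one fixed interval, for one fixed graph, with failure probability $n^{-5}$.

If $g>0$, take $\theta=8g/(1+\sigma)^2$, which makes the right-hand side equal to 1. By Markov's inequality, the sum over a fixed interval exceeds $5\theta^{-1}\ln n$ with probability at most $n^{-5}$. With (5), this proves the first claim.

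If $\eta=1/2$ and $\sigma=1$, the right-hand side is $e^{\theta^2/2}$. The sum over a fixed interval of length $m$ then exceeds $\sqrt{10m\ln n}$ with probability at most $n^{-5}$. Outside these events, $D=m_0-m_1\ge0$ satisfies
$$D^2\le10(D+2m_1)\ln n\le10(D+2|P|)\ln n.$$
Hence $D\le10\ln n+\sqrt{20|P|\ln n}$, and (5) proves the second claim. ∎

### A.7. Proofs of Corollaries 4.2 and 4.3

Every finite covering radius is one of the at most $n^2$ pairwise distances, zero included. Run Algorithms 1 and 2 on every feasible pair $a\le b$ of these values. Abort a run if its stack exceeds the bound in the first part of Lemma A.4, so that the total time is always polynomial.

*Corollary 4.2.* Return the best output of size at most $\lambda k$. The pair $a=b=\mathrm{OPT}_1(k)$ shows that this is a $(\lambda,2)$-rule. This gives the upper bounds on $\Lambda$, and a $(1,2)$-rule for $\eta>1/2$. The $k$-supplier algorithm of Hochbaum and Shmoys (1986) has factor 3 for any set of allowed centers, so it is a $(1,3)$-rule for every $\eta$. The lower bounds for $\eta\le\eta_0$ are Corollary 3.2.

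It remains to exclude $(1,\rho)$-rules with $\rho<2$. Given a graph on $m$ vertices, put distance 1 between adjacent vertices and 2 between other distinct vertices. Place $m$ units at each vertex and treat each with probability $\eta$. With probability $1-o(1)$, every vertex holds a treated unit. In that event, $\mathrm{OPT}_1(k)\le1$ if the graph has a dominating set of size at most $k$, and $\mathrm{OPT}_1(k)=2$ otherwise. Such a rule would therefore put Dominating Set in BPP. ∎

*Corollary 4.3.* Among all unions of one output per arm with total size at most $\lambda B$, return the best for the chosen objective. For a feasible $\mathcal S^*$ with finite radii, consider in arm $t$ the pair $a=\delta_{(t,t)}(\mathcal S_t^*)$ and $b=\bar\delta_t(\mathcal S^*_t)$. Then $N_t(a,b)\le|\mathcal S_t^*|$. With probability at least $1-2/n$, Theorem 4.1 applies to both arms. The corresponding union then has at most $\lambda B$ units and radii at most $(2a,2b)$ in each arm, which gives both claims. ∎

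## B. Related Work

**Covering for label acquisition.** Sener and Savarese (2018) connect active learning to $k$-center, and Qin et al. (2021) carry this connection over to treatment effects. Wen et al. (2025) introduce the counterfactual radii and objective (1). The suggestion that ignorability should lead to factor 2 is theirs.

**Restricted centers.** The closest lower bound is that of Chuzhoy et al. (2005). They show that $k$-center with costs is NP-hard to approximate within any factor below 3, using instances in which the expensive points are in effect forbidden. Angelidakis et al. (2021) make the forbidden-center reading explicit, and Thejaswi (2026) transfers the bound to fair $k$-center. In these results the reduction chooses the allowed centers. We know of no earlier analysis in which each point is allowed independently at random.

**Techniques.** The two-layer architecture is due to Chuzhoy et al. (2005). Lemma A.2 is a version of the partition-system argument of Feige (1998); see also Moshkovitz (2015). Lemma A.3 adapts the long-code approach of Dinur et al. (2005), and uses independent queries to get the quantitative bound that we need. Sampling to sparsify hard instances appears in Trevisan (2001).

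On the algorithmic side, covering a greedy cover again is due to Panigrahy and Vishwanathan (1998). Exposing random choices along a depth-first search follows Krivelevich and Sudakov (2013), and solving a fragmented remainder exactly goes back to Beck (1991). Algorithm 1 combines these two ideas. Each acquired center removes the top of the stack, which produces the drift condition at $\eta=1/2$.
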